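\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\hull}{hull}

\begin{document}

\begin{center}
\Large\bf Layer Growth in Randomized Neural Networks:\\
Exponential Convergence for PDEs with Unknown Fronts
\end{center}
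\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Adaptive-growth randomized neural networks deepen themselves by passing the current approximation to new neurons placed where the residual is large. Whether depth obtained in this way improves the order of convergence has remained open. We give a growth rule for which it does. Each layer splits the domain along polynomials that vanish at points sampled from the residual. On every cell it fits a linear combination of the first-layer features and the previous output. No front is located, no dictionary is searched, and no nonconvex problem is solved. For any equation with a contractive residual correction in $L^2$, the error decays geometrically with depth until it is comparable to the best piecewise approximation with freely chosen algebraic interfaces. For solutions with jumps or layers along unknown analytic fronts, accuracy $\delta$ therefore needs only polylogarithmically many unknowns and residual samples, uniformly in the layer thickness. Fronts of class $C^s$ are resolved at the optimal rate for every $s>1$. A lower bound shows that depth is necessary: the best order of convergence attainable with $L$ rounds of residual sampling is proportional to $L$.
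\end{quote}

\section{Introduction}

Randomized neural networks (RaNNs) solve partial differential equations (PDEs) by freezing the hidden parameters and computing the output weights from a linear problem (\cite{IP,DL}). This avoids nonconvex training, but it confines the solution to a linear space chosen in advance. No such space of dimension $W$ approximates all translates of a jump in $L^2$ at a rate better than $W^{-1/2}$ (\cite{OR}).

Dang, Wang and Jiang \cite{DWJ} proposed to overcome this limitation by growing the network. Their new neurons take the current approximation as an input and are localized at points of large residual, and discontinuities are treated by splitting the domain. They observe gains of several orders of magnitude for sharp solutions. Their analysis covers one hidden layer. They single out explicit residual-driven rules with convergence guarantees as the goal of the theory, and they leave open the convergence order of multi-layer growth. The later paper \cite{DJW} proves a qualitative convergence result for level-set equations. Yang and Wang \cite{YW} obtain geometric error reduction under the hypothesis that each random enrichment captures a fixed share of the residual, and they point out that residual-weighted sampling does not by itself ensure this.

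The underlying difficulty is not specific to RaNNs. The optimality theories for adaptive wavelet and $hp$ methods (\cite{CDD,CNSV}) refer to fixed bases or isotropic refinement, which converge slowly at a curved jump. For transport equations, \cite{DKLSW} proves near-optimal anisotropic approximation rates for planar $C^2$ fronts, and shows numerically that an adaptive solver attains them. Wedgelets and surflets (\cite{Don,CWBB}) achieve essentially optimal rates for a given function by searching a dictionary of cuts. Deep networks with optimal rates for piecewise smooth functions are known to exist (\cite{PV}), as are networks that resolve a flat layer uniformly in its thickness (\cite{GLX}), but these are best-approximation results. Greedy and Galerkin network solvers (\cite{AD,SHJHX}) solve a nonconvex subproblem at each step. We know of no residual-driven method with a proof of exponential convergence for an unknown curved front.

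Our approach is to choose a partition that works for all fronts at once. Suppose the domain is divided into about $m$ cells of roughly equal residual mass, and that every hypersurface of degree $n$ meets only $O(nm^{1-1/d})$ of them. Then most of the residual lies in cells that the front does not meet, wherever the front is. On those cells the first layer can represent the solution. On the others the network keeps its previous output, which costs one coefficient per cell however complicated that output has become. The next layer discards the partition and draws a new one. Thus the error contracts while the width stays fixed.

\textbf{Main contributions.}
\begin{itemize}
\item We prove an oracle inequality for an explicit growth rule (Theorems~\ref{thm:main} and~\ref{thm:ls}). The competitor may use any dyadic mesh with $N$ cubes, each cut by any hypersurface of degree $n$. With $O(Nn^d)$ cells per layer, the error approaches a constant multiple of the competitor's error geometrically.
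\item For jumps and layers along analytic fronts, which may intersect or have cusps, the error decays exponentially in a power of the network size, uniformly in the layer thickness (Theorem~\ref{thm:analytic}). For $C^s$ fronts we obtain the order $s/(2d-2)$ without logarithmic loss (Theorem~\ref{thm:finite}).
\item We determine how the order depends on the depth. With exact residuals and algebraic fronts, $L$ layers give order at least $L/(4d+4)$, and no method using $L$ rounds of residual sampling has order above $L/2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:alg}).
\end{itemize}

Our rule uses the ingredients of \cite{DWJ}, but it is not the rule tested there: the cuts are different and the gates are discontinuous. We count trainable coefficients and residual samples. We do not bound the cost of drawing a sample, of evaluating the residual, or of forming the cellwise Gram matrices.

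Several ideas come from other fields. Polynomial partitions are due to Guth and Katz \cite{GK}. Agarwal, Matou\v{s}ek and Sharir \cite{AMS} showed how to compute them by interpolating random points; Lemmas~\ref{lem:gate} and~\ref{lem:split} give a version that needs neither testing nor repetition. Perturbing a convergent iteration in function space is the approach of \cite{CDD}, and repeated Monte Carlo correction of a residual goes back to Halton \cite{Hal}. G{\l}uch and Urbanke \cite{GU} showed that sampling from the error gives exponential savings in realizable binary classification, provided one can find consistent hypotheses.

Section~\ref{sec:nn} describes the networks and Section~\ref{sec:alg} the growth rule. Section~\ref{sec:an} contains the error analysis and the lower bound. Section~\ref{sec:ex} derives rates for sharp and discontinuous solutions, and Section~\ref{sec:sum} concludes.

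\section{Neural Networks}\label{sec:nn}

Let $D\subset Q_0=[0,1)^d$ have positive measure. Time, if present, is one of the coordinates. We work in $V=L^2(D;\R^\nu)$ with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a random function we write $\rms{v}=(\E\|v\|^2)^{1/2}$. Dyadic cubes are half-open, and $C_d$ denotes constants that depend only on $d$.

\subsection{Randomized Neural Networks}

The first hidden layer is a shallow RaNN with fixed weights and biases:
\[
\Phi=\Big\{\sum_j c_j\,\rho(w_j\cdot x+b_j):\ c_j\in\R^\nu\Big\}.
\]
Sections~\ref{sec:alg} and~\ref{sec:an} use only that $\Phi$ is a nonzero finite-dimensional subspace of $V$, so any activation and initialization may be used.

For explicit rates we take $\rho(t)=t^p$ and draw $\binom{p+d}{d}$ pairs $(w_j,b_j)$ independently from a density. The $p$-th powers of affine functions span the space $\mathbb P_p$ of polynomials of degree at most $p$. The determinant expressing independence of the sampled features is therefore a nonzero polynomial in the parameters, and $\Phi=\mathbb P_p^\nu$ almost surely.

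\subsection{Gated Layers with Shortcut Connections}

Let $v\in V$, and let $\cS$ be a finite partition of $D$ up to a null set. Define
\begin{equation}\label{eq:space}
\cN(\cS,v)=\Big\{\sum_{S\in\cS}\one_S\,(c_S\,v+\varphi_S):\ c_S\in\R,\ \varphi_S\in\Phi\Big\}.
\end{equation}
This linear space contains $v$, and its dimension is at most $\#\cS\,(1+\dim\Phi)$. A network with $L$ grown layers is a sequence
\[
u_0=0,\qquad u_l\in\cN(\cS_l,u_{l-1}),\quad l=1,\dots,L.
\]
Each layer receives the output of the preceding layer and, through a shortcut, the first-layer features. The partitions $\cS_l$ need not be nested.

\section{Residual-Sampled Growth}\label{sec:alg}

The equation enters through a residual map $r:V\to V$, specified in Section~\ref{sec:an}. We describe the step from $v=u_{l-1}$ to $u_l$, and write $r=r(v)$. If $r=0$, the output is left unchanged. Otherwise we draw
\[
W=M+m+K
\]
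independent \emph{error-indicator points} from the probability measure
\begin{equation}\label{eq:mu}
\mathrm d\mu=\frac{|r(x)|^2}{\|r\|^2}\,\mathrm dx .
\end{equation}
Of these, $M$ are used for localization, $m$ for splitting and $K$ for fitting. We call $W$ the \emph{size} of the layer.

\subsection{Localization Strategy}

For a finite set $A\subset Q_0$ with at least two points, let $\hull A$ be the smallest dyadic cube containing $A$. Given the first points $Y_1,\dots,Y_M$, put
\[
\cQ=\{Q_0\}\cup\{\hull\{Y_i,Y_j\}:\ i\ne j\}.
\]
The hulls are the branching nodes of a tree with $M$ leaves, so $\#\cQ\le M$. The \emph{patch} of $Q\in\cQ$ consists of the points for which $Q$ is the smallest cube of $\cQ$ containing them. The patches partition $Q_0$. This is a form of the compressed quadtree of computational geometry.

\subsection{Domain Splitting Strategy}

List the monomials $\mathfrak m_0,\mathfrak m_1,\dots$ in order of nondecreasing degree. The \emph{gate} through points $x_1,\dots,x_k$ is the polynomial
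\[
x_0\longmapsto\det\big(\mathfrak m_i(x_j)\big)_{i,j=0}^{k}.
\]
It vanishes at $x_1,\dots,x_k$. The determinant is a nonzero polynomial in $(x_0,\dots,x_k)$, so the gate is nonzero for almost every choice of points. Its degree is at most $dk^{1/d}$, because $\binom{h+d}{d}\ge(1+h/d)^d>k$ for $h=\lfloor dk^{1/d}\rfloor$.

Set $k_j=\lfloor(4/3)^j\rfloor$. Given a list of $t\ge0$ points, let $J\ge0$ be maximal with $k_0+\dots+k_{J-1}\le t$. Form consecutive groups of sizes $k_0,\dots,k_{J-1}$, and let $P_j$ be the gate through group $j$. The \emph{splitting polynomial} of the list is $P=P_0\cdots P_{J-1}$, with $P=1$ if $t=0$.

Now take the next $m$ error-indicator points. For each patch $\omega$, let $P_\omega$ be the splitting polynomial of those that fall in $\omega$, in the order drawn. The cells of $\cS$ are the sets
\[
D\cap\omega\cap U,\qquad U\text{ a connected component of }\{x\in\R^d:P_\omega(x)\ne0\}.
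\]

\begin{remark}
In \cite{DWJ} the cuts are level sets of $v$. If $v$ takes two values and its jump is misplaced, such cuts reproduce the wrong interface. This is why we cut through the residual instead.

For fixed $d$, the components $U$ can be described by polynomial sign conditions using a number of arithmetic operations polynomial in $m$ (\cite[Chapter 16]{BPR}). Each $\one_S$ is thus a fixed subnetwork of power and threshold units, of size polynomial in $M+m$.
\end{remark}

\subsection{Layer Growth Strategy}

Let $\Pi$ be the orthogonal projection of $V$ onto $\cN(\cS,v)$. It acts on each cell separately. The ideal update is the least-squares correction $v+\Pi r$, which we estimate from samples.

Fix $\theta\in(0,1)$. Choose a basis $\psi_1,\dots,\psi_R$ of $\cN(\cS,v)$ such that
\begin{equation}\label{eq:gram}
\Big\|\,\|r\|^{-2}\big(\langle\psi_i,\psi_j\rangle\big)_{i,j}-I\,\Big\|_{\rm op}\le\theta .
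\end{equation}
One obtains such a basis by orthonormalizing on each cell and multiplying by an estimate of $\|r\|$. Both operations need only a fixed relative accuracy. Then draw the last points $Z_1,\dots,Z_K$ and set
\begin{equation}\label{eq:update}
u_l=v+\frac1K\sum_{i=1}^K\sum_{j=1}^R\frac{r(Z_i)\cdot\psi_j(Z_i)}{|r(Z_i)|^2}\,\psi_j .
\end{equation}

\section{Numerical Analysis}\label{sec:an}

Let $u^*\in V$ be the exact solution.

\begin{assumption}[Contractive residual]\label{ass}
There is $q\in[0,1)$ such that
\[
\|u^*-v-r(v)\|\le q\,\|u^*-v\|\qquad\text{for all }v\in V .
\]
\end{assumption}

In particular, $\|r(v)\|\le2\|u^*-v\|$, and $r(v)=0$ only if $v=u^*$.

\begin{remark}[Typical choices of $r$]\label{rem:pde}\leavevmode
\begin{itemize}
\item[(a)] \textbf{Graph norm equivalence.} Let $\cG u^*=f$ and $\cB u^*=g$, with bounded linear operators into Hilbert spaces $Y$ and $Z$. Suppose that the hypothesis of \cite{DWJ} holds on our space $V$:
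\[
C_L\|u^*-v\|^2\le\cL(v):=\|\cG v-f\|_Y^2+\|\cB v-g\|_Z^2\le C_U\|u^*-v\|^2 .
\]
Then $r=-\nabla\cL/(C_L+C_U)$ satisfies the assumption with $q=(C_U-C_L)/(C_U+C_L)$. For advection--reaction equations, the ultraweak formulation of \cite{DHSW} has $C_L=C_U=1$. There $r$ is the lifted residual, and it suffices to compute it with a fixed relative error below one.

\item[(b)] \textbf{Quasilinear interface problems.} Consider $-\nabla\cdot a(x,\nabla y)=0$ on the periodic cube. Let $a$ be measurable in $x$, and $\alpha$-strongly monotone and $\Lambda$-Lipschitz in its second argument, with $a(\cdot,0)\in L^2$. Let $u^*=\nabla y$, and let $\Gamma$ be the orthogonal projection onto periodic gradients, an explicit Fourier multiplier. Put $\tau=\alpha/\Lambda^2$ and $r(v)=\Gamma(v-\tau a(\cdot,v))-v$. Since $\Gamma a(\cdot,u^*)=0$,
\[
u^*-v-r(v)=\Gamma\big[u^*-v-\tau(a(\cdot,u^*)-a(\cdot,v))\big],
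\]
and the assumption holds with $q^2=1-\alpha^2/\Lambda^2$.

\item[(c)] \textbf{Pointwise residuals.} If $\cG:V\to V$ is $\alpha$-strongly monotone and $\Lambda$-Lipschitz, then $r(v)=\tau(f-\cG v)$ works with the same $\tau$ and $q$. An example is $\cG v=-\varepsilon^2\Delta_hv+b(x,v)$ on the periodic cube. Here $b(\cdot,0)\in L^2$, the derivative $\partial_vb$ lies between positive constants, and $\Delta_h$ is a central difference Laplacian applied at every point, with $h$ proportional to $\varepsilon$. Then $q$ is independent of $\varepsilon$, and evaluating $r$ needs only point values of the network.
\end{itemize}
\end{remark}

We compare the network with piecewise approximations whose interfaces may be fitted to $u^*$. The following class extends those of \cite{Don,CWBB}.

\begin{definition}\label{def}
Let $N,n\ge1$. A function $w\in V$ belongs to $\Sigma_{N,n}$ if there are a partition $\cT$ of $Q_0$ into at most $N$ dyadic cubes, and nonzero polynomials $\pi_T$ of degree at most $n$, with the following property. For each $T\in\cT$ and each component $U$ of $\{\pi_T\ne0\}$, the function $w$ agrees on $D\cap T\cap U$ with an element of $\Phi$. We write
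\[
\sigma_{N,n}=\inf_{w\in\Sigma_{N,n}}\|u^*-w\| .
\]
\end{definition}

No regularity is required of the sets $\{\pi_T=0\}$. For example, $\Sigma_{1,n}$ contains all piecewise-$\Phi$ functions on any polyhedral mesh with $n$ facets, however anisotropic.

\subsection{Approximation Error}

We show that, for any fixed $w\in\Sigma_{N,n}$, the cells that meet the interfaces of $w$ carry little residual. In this subsection $\mu$ is an arbitrary absolutely continuous probability measure on $D$. We need two facts from real algebraic geometry.

\begin{lemma}[\cite{War}; {\cite[Theorem 1.1]{BB}}]\label{lem:count}
Let $P$ and $\pi$ be nonzero polynomials on $\R^d$, with $\deg\pi\le n$ and $n\ge1$. The set $\{P\ne0\}$ has at most $C_d(1+\deg P)^d$ components. The set $\{\pi=0,\ P\ne0\}$ has at most $C_d\,n(n+\deg P)^{d-1}$ components.
\end{lemma}

The second number also bounds the number of components of $\{P\ne0\}$ that meet $\{\pi=0\}$.

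\begin{lemma}[One gate]\label{lem:gate}
Let $P$ be the gate through independent points $X_1,\dots,X_k$ with law $\mu$. For a measurable set $S$, put $S^\pm=S\cap\{\pm P>0\}$. Then
\[
\E\big[\mu(S^+)^2+\mu(S^-)^2\big]\le\frac23\,\mu(S)^2+\frac{\mu(S)}{3(k+1)} .
\]
\end{lemma}

\begin{proof}
We may assume $s=\mu(S)>0$. Let $y,z$ be further independent points with law $\mu(\cdot\mid S)$. The left side equals $s^2\,\mathbb P(P(y)P(z)>0)$.

Suppose that some $X_i$ lies in $S$. Condition on the first such index $i$ and on all $X_j$ with $j\ne i$. Then $x=X_i$, $y$ and $z$ are independent and identically distributed. We have $P(\cdot)=\Delta(\cdot,x)$, where $\Delta$ is the determinant viewed as a function of two of its points. The polynomial $\Delta$ is antisymmetric and almost surely nonzero. The three numbers
\[
\Delta(y,x)\Delta(z,x),\qquad\Delta(x,y)\Delta(z,y),\qquad\Delta(x,z)\Delta(y,z)
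\]
have the same distribution. Their product is $-[\Delta(x,y)\Delta(y,z)\Delta(x,z)]^2$, so almost surely at least one is negative. Hence $P(y)P(z)<0$ with conditional probability at least $1/3$.

It follows that $\mathbb P(P(y)P(z)>0)\le\frac23+\frac13(1-s)^k$. Finally, $s(1-s)^k\le1/(k+1)$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $P$ be the splitting polynomial of $t$ independent points with law $\mu$. Then $\{P\ne0\}$ has at most $C_d(t+1)$ components. Let $\pi\ne0$ be a fixed polynomial of degree at most $n$, and let $B$ be the union of the components that meet $\{\pi=0\}$. Then
\[
\E\,\mu(B)\le C_d\Big(\frac{n^d}{t+1}\Big)^{1/(2d)} .
\]
\end{lemma}

\begin{proof}
We may assume $t\ge1$. The definition of $J$ gives
\[
(4/3)^{J-1}<k_{J-1}+1\le t+1\le\sum_{j\le J}k_j<4\,(4/3)^J .
\]
Therefore $\deg P\le d\sum_{j<J}(4/3)^{j/d}\le C_d(t+1)^{1/d}$, and Lemma~\ref{lem:count} gives the first claim.

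Let $a_j=\E\sum_S\mu(S)^2$, where $S$ runs over the sets defined by strict signs of $P_0,\dots,P_{j-1}$. The zero sets of the gates are $\mu$-null, and $P_j$ is independent of the earlier gates. Lemma~\ref{lem:gate} thus gives
\[
a_0=1,\qquad a_{j+1}\le\tfrac23a_j+\tfrac13(3/4)^j .
\]
By induction $a_j\le4(3/4)^j$, so $a_J\le16/(t+1)$. Each component $U$ of $\{P\ne0\}$ lies in one sign set. Hence $\E\sum_U\mu(U)^2\le16/(t+1)$.

If $n^d>t+1$, the second claim is trivial. Otherwise $B$ consists of at most $C_d\,n(t+1)^{1-1/d}$ components, by Lemma~\ref{lem:count}. The Cauchy--Schwarz inequality yields
\[
(\E\,\mu(B))^2\le C_d\,n(t+1)^{1-1/d}\;\E\sum_U\mu(U)^2\le C_d\,n(t+1)^{-1/d}.\qedhere
\]
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $\cT$ be a fixed partition of $Q_0$ into at most $N$ dyadic cubes. The patches that are not contained in a cube of $\cT$ have expected total $\mu$-measure at most $2N/(M+1)$.
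\end{lemma}

\begin{proof}
Add an independent point $Y_0$ with law $\mu$. For $T\in\cT$, let $A_T=T\cap\{Y_0,\dots,Y_M\}$. Call $y\in A_T$ \emph{exposed} if $\#A_T\le2$ or $y\notin\hull(A_T\setminus\{y\})$. The hull of a finite set is the hull of two of its points. Each $A_T$ therefore has at most two exposed points. By exchangeability, $Y_0$ is exposed with probability at most $2N/(M+1)$.

If $Y_0\in A_T$ is not exposed, then $\hull(A_T\setminus\{Y_0\})$ belongs to $\cQ$, contains $Y_0$, and lies in $T$. So the patch containing $Y_0$ lies in $T$.
\end{proof}

\begin{theorem}[Residual mass of unresolved cells]\label{thm:bad}
There is $C_1=C_1(d)\ge1$ such that the following holds for $m\ge M$. Almost surely $\#\cS\le C_1m$. For each fixed $w\in\Sigma_{N,n}$ there is a union $B$ of cells such that $w$ agrees with an element of $\Phi$ on each remaining cell, and
\[
\E\,\mu(B)\le\frac{2N}{M}+C_1\Big(\frac{n^dM}{m}\Big)^{1/(2d)} .
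\]
\end{theorem}

\begin{proof}
Let $t_\omega$ be the number of splitting points in the patch $\omega$. By Lemma~\ref{lem:split}, $\#\cS\le C_d\sum_\omega(t_\omega+1)\le C_d(m+M)$.

Take $\cT$ and $\pi_T$ from Definition~\ref{def}. Put the cell $D\cap\omega\cap U$ in $B$ if $\omega$ lies in no cube of $\cT$, or if $\omega\subset T$ and $U$ meets $\{\pi_T=0\}$. For every other cell, the connected set $U$ lies in one component of $\{\pi_T\ne0\}$. So $w$ agrees with an element of $\Phi$ on that cell.

Lemma~\ref{lem:loc} bounds the mass of the cells of the first kind. For the second kind, condition on the patches and ignore those of $\mu$-measure zero. Given $t_\omega$, the points in $\omega$ are independent with law $\mu(\cdot\mid\omega)$. Since $t_\omega$ is binomial, $\E[\mu(\omega)/(t_\omega+1)]\le1/(m+1)$. By Lemma~\ref{lem:split} and Jensen's inequality, the expected mass is at most
\[
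C_d\,\E\sum_\omega\mu(\omega)\Big(\frac{n^d}{t_\omega+1}\Big)^{\frac1{2d}}
\le C_d\Big(n^d\,\E\sum_\omega\frac{\mu(\omega)}{t_\omega+1}\Big)^{\frac1{2d}}
\le C_d\Big(\frac{n^dM}{m}\Big)^{\frac1{2d}}.\qedhere
\]
\end{proof}

\subsection{Statistical Component}

Sampling from \eqref{eq:mu} makes the statistical error proportional to the current residual. No pointwise bound on the features or the residual is needed.

\begin{lemma}\label{lem:stat}
Conditionally on $v$, $\cS$ and the basis, the update \eqref{eq:update} satisfies
\[
\rms{u_l-v-\Pi r}\le\big(\theta+2\sqrt{R/K}\big)\|r\| .
\]
\end{lemma}

\begin{proof}
Put $e_j=\psi_j/\|r\|$, and define $F:\R^R\to V$ by $Fc=\sum_jc_je_j$. Condition \eqref{eq:gram} says that $\|F^*F-I\|\le\theta$. Hence $\|FF^*-\Pi\|\le\theta$, $\|F\|^2\le2$ and $\|e_j\|^2\le2$. We have $u_l-v=F\hat c$, where
\[
\hat c_j=\frac{\|r\|^2}{K}\sum_{i=1}^K\frac{r(Z_i)\cdot e_j(Z_i)}{|r(Z_i)|^2}.
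\]
By \eqref{eq:mu}, $\E\hat c=F^*r$ and
\[
\operatorname{Var}\hat c_j\le\frac{\|r\|^2}{K}\int_{\{r\ne0\}}\frac{(r\cdot e_j)^2}{|r|^2}\,\mathrm dx\le\frac{2\|r\|^2}{K}.
\]
Thus $\rms{F\hat c-FF^*r}^2\le4R\|r\|^2/K$. The triangle inequality completes the proof.
\end{proof}

\subsection{A Convergence Result}

Let $C_0=\max\{C_1^{2d},2C_1\}$. We take the smallest integers that satisfy
\begin{equation}\label{eq:par}
M\ge2\theta^{-2}N,\qquad m\ge C_0\theta^{-4d}n^dM,\qquad K\ge C_0\theta^{-2}m\dim\Phi .
\end{equation}
The size of a layer then satisfies
\begin{equation}\label{eq:size}
W\le C_d\,\theta^{-4d-4}\,Nn^d\dim\Phi .
\end{equation}
Theorem~\ref{thm:bad} gives
\begin{equation}\label{eq:small}
\E\|\one_Br\|^2\le2\theta^2\|r\|^2,\qquad R\le2C_1m\dim\Phi\le\theta^2K .
\end{equation}
In particular, $W$ also bounds the number of trainable coefficients in the layer.

\begin{theorem}[Geometric convergence in the depth]\label{thm:main}
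Suppose that Assumption~\ref{ass} holds and that $\gamma:=q+9\theta<1$. A layer grown with the parameters \eqref{eq:par} satisfies
\begin{equation}\label{eq:step}
\rms{u^*-u_l}\le\gamma\,\rms{u^*-u_{l-1}}+\sigma_{N,n}.
\end{equation}
Consequently, $L$ such layers give
\[
\rms{u^*-u_L}\le\gamma^L\|u^*\|+\frac{\sigma_{N,n}}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
Fix $w\in\Sigma_{N,n}$ and condition on $v=u_{l-1}$. We may assume $r\ne0$. Let $B$ be given by Theorem~\ref{thm:bad}, and put $G=D\setminus B$ and $z=v+r$.

Since $\Pi v=v$, we have $v+\Pi r=\Pi z$ and $(I-\Pi)z=(I-\Pi)r$. Since $\Pi$ acts cellwise, it commutes with multiplication by $\one_G$ and $\one_B$, and $\one_G(I-\Pi)w=0$. Therefore
\[
u^*-\Pi z=(\one_G\Pi+\one_B)(u^*-z)+\one_G(I-\Pi)(u^*-w)+(I-\Pi)\one_Br .
\]
The operator $\one_G\Pi+\one_B$ is an orthogonal projection. Assumption~\ref{ass} thus gives
\[
\|u^*-\Pi z\|\le q\|u^*-v\|+\|u^*-w\|+\|\one_Br\| .
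\]
Now use \eqref{eq:small}, Lemma~\ref{lem:stat} and $\|r\|\le2\|u^*-v\|$. We obtain
\begin{align*}
\big(\E[\|u^*-u_l\|^2\mid v]\big)^{1/2}
&\le q\|u^*-v\|+\|u^*-w\|+(\sqrt2+3)\theta\|r\|\\
&\le\gamma\|u^*-v\|+\|u^*-w\| .
\end{align*}
Take the root mean square over $v$ and then the infimum over $w$. This proves \eqref{eq:step}, and iteration gives the last claim.
\end{proof}

\begin{remark}
Let $D=Q_0$ and $\Phi=\mathbb P_p^\nu$. Cutting each cube of a uniform mesh by $\lfloor n/d\rfloor$ planes in every coordinate direction shows that $\Sigma_{N,n}$ contains a linear space of dimension at least $Nn^d\dim\Phi/C_d$. For fixed $\theta$, a layer is therefore at most a constant factor larger than the largest fitted discretization with which it competes.
\end{remark}

In \cite{DWJ} the loss is minimized after each growth step. This variant also converges geometrically.

\begin{theorem}[Global least squares]\label{thm:ls}
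In the setting of Remark~\ref{rem:pde}(a), let $\kappa=C_U/C_L$ and $\theta^2\le1/(8\kappa)$, and take $M,m$ from \eqref{eq:par}. Let $u_l$ minimize $\cL$ over any finite-dimensional space containing $\cN(\cS_l,u_{l-1})$. Then
\[
\big(\E\,\cL(u_L)\big)^{1/2}\le\Big(1-\frac1{8\kappa}\Big)^L\cL(0)^{1/2}+4\sqrt{C_U}\,\sigma_{N,n}.
\]
\end{theorem}

\begin{proof}
Put $A=\cG^*\cG+\cB^*\cB$ and $\|e\|_A^2=\langle Ae,e\rangle$. Keep the notation of the preceding proof, and let $e=u^*-v$. Then $\cL(v)=\|e\|_A^2$, and $r$ is a multiple of $Ae$. By \eqref{eq:small},
\[
\E\,\langle Ae,\one_Be\rangle\le\sqrt2\,\theta\|Ae\|\,\|e\|\le\sqrt{2\kappa}\,\theta\|e\|_A^2\le\tfrac12\|e\|_A^2 .
\]
Also $\|\one_Ge\|_A^2\le\kappa\|e\|_A^2$. For $t=1/(2\kappa)$ it follows that
\[
\E\|e-t\one_Ge\|_A^2\le(1-t+\kappa t^2)\|e\|_A^2\le\Big(1-\frac1{8\kappa}\Big)^2\|e\|_A^2 .
\]
The function $v+t\one_G(w-v)$ lies in $\cN(\cS_l,v)$, and its error is $e-t\one_Ge+t\one_G(u^*-w)$. Hence
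\[
\big(\E[\cL(u_l)\mid v]\big)^{1/2}\le\Big(1-\frac1{8\kappa}\Big)\cL(v)^{1/2}+\frac{\sqrt{C_U}}{2\kappa}\|u^*-w\| .
\]
Iterating and taking the infimum over $w$ proves the claim.
\end{proof}

\subsection{A Lower Bound on the Depth}

Let $D=Q_0$, and consider the planar jumps $u^a=\one_{\{x_1<a\}}$, $a\in[0,1)$, with the exact residual $r(v)=u^a-v$.

A \emph{residual sampling method} of size $W$ works in rounds. In each round it chooses a function $v$ and $W$ points, using earlier answers and its own randomness. It then receives
\begin{itemize}
\item $W$ independent points drawn from \eqref{eq:mu};
\item the values of $r(v)$ at the drawn points and at the chosen points;
\item an estimate of $\|r(v)\|^2$ with relative error at most $1/W$.
\end{itemize}
If $r(v)=0$, it is told so. After $L$ rounds it outputs a function $\hat u$. There is no restriction on its architecture or on the computations it performs. The rule of Section~\ref{sec:alg} with parameters \eqref{eq:par} is such a method, with one round per layer.

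\begin{theorem}\label{thm:lower}
For every residual sampling method of size $W$ with $L$ rounds, there are $a\in[0,1)$ and admissible norm estimates such that
\[
\E\|u^a-\hat u\|^2\ge\tfrac16\,(2240\,W)^{-L}.
\]
\end{theorem}

\begin{proof}
Put $H=280W$. We show by induction on $L$ that, for each half-open interval $I\subset[0,1)$, there is a rule for reporting norms under which every method satisfies
\begin{equation}\label{eq:lb}
\frac1{|I|}\int_I\E\|u^a-\hat u\|^2\,\mathrm da\ge\frac{|I|}{6}\,(8H)^{-L}.
\end{equation}
The rule depends on $a$ and on the queries made so far. The theorem is the case $I=[0,1)$.

If $L=0$, then $\hat u$ is independent of $a$. When $x_1$ has relative position $t$ in $I$, the variance of $u^a(x)$ over $a\in I$ is $t(1-t)$. Integration in $x$ gives \eqref{eq:lb}.

Let $L\ge1$, and condition on the first query, with function $v$. For $a\in I$ and $J\subset I$ define
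\[
E(a)=\|u^a-v\|^2,\qquad A_J=\int_{\{x_1\in J\}}\big(v^2+(1-v)^2\big)\,\mathrm dx .
\]
Since $u^a$ takes only the values $0$ and $1$, we have $A_I\le3E(a)+2|I|$. Also $|a-a'|=\|u^a-u^{a'}\|^2\le2E(a)+2E(a')$. So the set $\{a\in I:E(a)<|I|/16\}$ has diameter at most $|I|/4$.

Divide $I$ into $H$ equal half-open intervals. Discard those that meet this set, those with $A_J>4A_I/H$, and those containing the first coordinate of a chosen point. At least $H-(H/4+2)-H/4-W\ge H/4$ intervals remain.

Let $J$ be a remaining interval and let $a\in J$. Then $A_I\le35E(a)$, and so
\[
\int_{\{x_1\in J\}}|u^a-v|^2\,\mathrm dx\le A_J\le\frac{140}{H}E(a)=\frac{E(a)}{2W}.
\]
Outside the slab $\{x_1\in J\}$, the residual does not depend on $a\in J$. We report the integral of its square over the complement of the slab, which is an admissible estimate. In later rounds we use the rule for $J$. If $a$ lies in a discarded interval, we report exact norms.

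For $a\in J$, all drawn points avoid the slab with probability at least $(1-\frac1{2W})^W\ge\frac12$. Conditionally on this event, the answers in the first round have a law that does not depend on $a\in J$. They can then be regarded as internal randomness of a method with $L-1$ rounds. By the induction hypothesis, the left side of \eqref{eq:lb} is at least
\[
\frac14\cdot\frac12\cdot\frac{|I|}{6H}\,(8H)^{-(L-1)}=\frac{|I|}{6}\,(8H)^{-L}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

We now derive rates for three classes of solutions. Throughout, Assumption~\ref{ass} holds and $\Phi=\mathbb P_p^\nu$. Unless stated otherwise, $\theta=(1-q)/18$, so that $\gamma=(1+q)/2$. The sum of the sizes of all layers is denoted by $W_{\rm tot}$.

\subsection{Algebraic Fronts}

\begin{corollary}\label{cor:alg}
Let $u^*\in\Sigma_{1,n}$. Then $\rms{u^*-u_L}\le\gamma^L\|u^*\|$. Relative accuracy $\delta\in(0,\frac12)$ is therefore reached with
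\[
W_{\rm tot}\le C(d,q)\,n^d\dim\Phi\,\log(1/\delta).
\]
If $q=0$ and $W$ is large, then $\theta$ can be chosen so that every layer has size at most $W$ and
\[
\rms{u^*-u_L}\le\big(CW^{-1/(4d+4)}\big)^L\|u^*\|,\qquad C=C(d,n,\dim\Phi).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\sigma_{1,n}=0$. For the second claim, choose $\theta$ so that the right side of \eqref{eq:size} equals $W$.
\end{proof}

The jumps $u^a$ belong to $\Sigma_{1,1}$, so Theorem~\ref{thm:lower} applies to this class. Among residual sampling methods, geometric decay is thus the best possible at fixed layer size. At fixed depth, the best possible order lies between $L/(4d+4)$ and $L/2$.

Some global access to the residual, such as sampling, is unavoidable. The class $\Sigma_{1,2}$ contains the indicators of balls of volume $\delta^2$, and finding such a ball from point values alone takes on the order of $\delta^{-2}$ evaluations.

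\subsection{Analytic Fronts and Sharp Layers}

Consider solutions of the form
\begin{equation}\label{eq:form}
u^*(x)=\sum_{i=1}^Ia_i(x)\prod_{j=1}^J\chi_{ij}\Big(\frac{\zeta_j(x)}{\varepsilon_j}\Big),\qquad\varepsilon_j>0 .
\end{equation}
The fronts are the sets $\{\zeta_j=0\}$. Each profile $\chi_{ij}:\R\setminus\{0\}\to\R$ is assumed to extend to a bounded holomorphic function on a double sector $\{|\operatorname{Im}z|<c_0|\operatorname{Re}z|\}$. Examples are the Heaviside function, $\tanh t$, $\arctan t$ and $e^{-|t|}$. We call a profile a \emph{jump} if it is constant on each half-line.

\begin{theorem}[Uniform exponential convergence]\label{thm:analytic}
Let $a_i$ and $\zeta_j\not\equiv0$ be real analytic on a connected neighborhood of $[0,1]^d$. Put $\beta=1$ if all profiles are jumps or all $\zeta_j$ are polynomials, and $\beta=2$ otherwise. With $N=1$ and $n=p=L=k$,
\[
W_{\rm tot}\le Ck^{2d+1},\qquad\rms{u^*-u_L}\le C\exp(-c\,k^{1/\beta}).
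\]
The constants $C,c>0$ depend only on $d$, $\nu$, $q$ and the functions $a_i,\zeta_j,\chi_{ij}$. In particular, accuracy $\delta$ needs $O(|\log\delta|^{\beta(2d+1)})$ coefficients and residual samples, uniformly in $\varepsilon_1,\dots,\varepsilon_J$.
\end{theorem}

\begin{proof}
The size bound follows from \eqref{eq:size}. By Theorem~\ref{thm:main}, it suffices to show that $\sigma_{1,n}\le C2^{-c\ell}$ whenever $\ell\ge1$ is an integer and $n,p\ge C\ell^\beta$.

\emph{Neighborhoods of the fronts.} There is $\eta>0$ such that
\begin{equation}\label{eq:sub}
|\{x\in Q_0:|\zeta_j(x)|\le t\}|\le Ct^\eta\qquad\text{for all }t>0 .
\end{equation}
Indeed, by the Weierstrass preparation theorem, near each of its zeros $\zeta_j$ is a nonvanishing function times a monic polynomial in a suitable linear coordinate. A monic polynomial of degree $h$ has modulus at most $t$ on a set of length at most $2ht^{1/h}$. Fubini's theorem and compactness give \eqref{eq:sub}.

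\emph{The profiles.} Write $F_{ij}(t)=\chi_{ij}(t/\varepsilon_j)$. The sector is invariant under scaling, so the $F_{ij}$ are bounded on it uniformly in $\varepsilon_j$. Cauchy's estimate gives $|F_{ij}'(t)|\le C/|t|$.

Fix $\lambda>1$ such that, for real $t\ne0$, the disc with center $t$ and radius $2(\lambda-1)|t|$ lies in the sector. Take the nodes $\pm2^{-\ell}\lambda^h$, $h=0,1,\dots$, until their modulus exceeds $1+\max_j\sup_{Q_0}|\zeta_j|$. There are at most $C\ell$ nodes. Between consecutive nodes of the same sign, the Taylor polynomial of $F_{ij}$ of degree $\ell$ at the inner node has error at most $C2^{-\ell}$.

\emph{The competitor.} By Bernstein's theorem on analytic functions, there are polynomials $\tilde a_i$ and $\tilde\zeta_j$ of degree at most $C\ell$ that are within $4^{-\ell}$ of $a_i$ and $\zeta_j$ on $Q_0$. At points where $|\tilde\zeta_j|\ge2^{-\ell}$, the derivative bound gives
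\[
|F_{ij}(\zeta_j)-F_{ij}(\tilde\zeta_j)|\le C2^{\ell+1}4^{-\ell}\le C2^{-\ell}.
\]
Let $\pi$ be the product of the polynomials $\tilde\zeta_j-t$ over all $j$ and all nodes $t$, omitting constant factors. On a component of $\{\pi\ne0\}$ that meets $Q_0$, each $\tilde\zeta_j$ stays between two consecutive nodes.

If $|\tilde\zeta_j|<2^{-\ell}$ on the component for some $j$, set $w=0$ there. Otherwise define $w$ by substituting $\tilde a_i$, $\tilde\zeta_j$ and the appropriate Taylor polynomials into \eqref{eq:form}. Components of the first kind cover a subset of $Q_0$ of measure at most $C2^{-\eta\ell}$, by \eqref{eq:sub}, and $u^*$ is uniformly bounded. On the others, $|u^*-w|\le C2^{-\ell}$. Hence $\|u^*-w\|\le C2^{-c\ell}$.

Both $\pi$ and the pieces of $w$ have degree at most $C\ell^2$. If the $\zeta_j$ are polynomials, take $\tilde\zeta_j=\zeta_j$. If the profiles are jumps, the Taylor polynomials are constant and only the nodes $\pm2^{-\ell}$ are needed in $\pi$. In both cases the degrees are at most $C\ell$.
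\end{proof}

\begin{remark}
The algorithm is not given the fronts, their number, the profiles or the thicknesses. No transversality is assumed.

Consider $\partial_tu+b\cdot\nabla u+cu=f$ on the whole space, with analytic $b,c,f$ and bounded $b$. If the initial datum has the form \eqref{eq:form} with globally analytic $a_i$ and $\zeta_j$, then so does the solution in space--time, because the characteristic flow is analytic. Theorem~\ref{thm:analytic} then applies to its restriction to $Q_0$, with the residual of Remark~\ref{rem:pde}(a). The interior layer, the peaks and the striped advection solution tested in \cite{DWJ} also have the form \eqref{eq:form}, with polynomial $\zeta_j$.
\end{remark}

\subsection{Fronts of Finite Smoothness}

\begin{theorem}[Optimal algebraic rates]\label{thm:finite}
Let $d\ge2$, $s>1$ and $t>0$, and let all profiles in \eqref{eq:form} be jumps. Suppose that $a_i\in C^t$ and $\zeta_j\in C^s$ near $[0,1]^d$, and that $\nabla\zeta_j\ne0$ on $\{\zeta_j=0\}$. Fix integers $n\ge Js$ and $p\ge t$, and let $1<\lambda<\gamma^{-d/p}$. Grow layer $l$ with $N=\lceil\lambda^l\rceil$. Then
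\[
\rms{u^*-u_L}\le C\,W_{\rm tot}^{-\alpha},\qquad\alpha=\min\Big\{\frac{s}{2(d-1)},\frac td\Big\},
\]
with $C$ independent of $L$.
\end{theorem}

\begin{proof}
The condition on the gradients gives \eqref{eq:sub} with $\eta=1$. Hence at most $C2^{h(d-1)}$ dyadic cubes of side $2^{-h}$ meet a front.

Given $\ell\ge1$, start from the uniform mesh of level $\ell'=\lceil\ell(d-1)/d\rceil$. Repeatedly subdivide the cubes that meet a front, down to level $\ell$. The resulting mesh has at most $C2^{\ell(d-1)}$ cubes.

On each cube, replace $a_i$ by its Taylor polynomial of degree $\lceil t\rceil-1$. The error is at most $C2^{-\ell't}$. If $\zeta_j$ vanishes somewhere in the cube, replace it by its Taylor polynomial of degree $\lceil s\rceil-1$; otherwise its sign is constant there. This replacement changes the sign only where $|\zeta_j|\le C2^{-\ell s}$, a set of total measure at most $C2^{-\ell s}$.

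Let $\pi_T$ be the product of the nonzero Taylor polynomials of the $\zeta_j$ used on the cube $T$. Its degree is at most $n$. We obtain a competitor with error at most $C(2^{-\ell s/2}+2^{-\ell't})$. Therefore $\sigma_{N,n}\le CN^{-\alpha}$ for all $N$.

Since $\alpha\le p/d$, we have $\gamma\lambda^\alpha<1$. By \eqref{eq:step},
\[
\rms{u^*-u_L}\le\gamma^L\|u^*\|+C\sum_{l=1}^L\gamma^{L-l}\lambda^{-\alpha l}\le C\lambda^{-\alpha L}.
\]
Finally, \eqref{eq:size} gives $W_{\rm tot}\le C\lambda^L$.
\end{proof}

The exponent $s/(2d-2)$ is the one that \cite{PV} proves optimal for ReLU networks with suitably quantized weights, constructed with full knowledge of the target. Here it is attained from samples of the residual.

\section{Summary}\label{sec:sum}

Depth produced by residual sampling and linear fitting raises the order of convergence in proportion to the number of layers, and no residual sampling method can make the order grow faster than linearly. The proof combines two facts. Polynomials through residual samples create cells that isolate most of the residual from any given algebraic front. A shortcut to the previous output preserves earlier progress at the cost of one coefficient per cell. Together they give geometric convergence for algebraic fronts, exponential convergence in a power of the size for analytic fronts and layers, and optimal rates for fronts of finite smoothness.

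Three questions remain open. The first is the arithmetic cost and floating-point stability of sampling and orthonormalizing on very thin cells; we report no computations. The second is the extension to smooth gates and to losses that control $H^1$ or $H^2$ norms directly, where multiplication by a cell indicator is not bounded. The third is to find a computable residual that satisfies Assumption~\ref{ass} for nonlinear conservation laws with shocks.

\end{document}
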